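# One Tally Is Enough: Learning Individual Workers from Anonymous Vote Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral method for the Dawid–Skene model begins by pooling the workers' labels into three group tallies. We ask what can be learned from a single tally, which records how many votes each class received but not who cast them. For completely labeled binary tasks, even two tallies fail to determine the class prior. With three or more classes, or with workers who skip items at different rates, one tally suffices. Under explicit margin and non-degeneracy conditions, it determines the prior and every column of every confusion matrix, up to the order of the workers. We give a two-stage algorithm that recovers them at the root-$n$ rate. For a slightly perturbed crowd of $m$ workers with $D+1$ possible responses, $\exp(\Theta(m^{1/D}\log m))$ items are necessary and sufficient. Up to one logarithmic factor in the exponent, this remains true for crowds so weak that a tally says almost nothing about the label of its item.

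## 1 Introduction

Crowdsourced labels are often released as vote counts. For each item we are told how many workers chose each class, and the workers' identities are withheld. The model of Dawid and Skene [7] gives each worker her own confusion matrix, and the usual methods for fitting it need to know who said what.

The algorithm of Zhang, Chen, Zhou and Jordan [17] is a partial exception. Its first step splits the workers into three groups and keeps only the tally of each group. From these tallies it recovers the class prior and the group-averaged confusion matrices. Individual labels enter only afterwards. The number three comes from tensor decomposition, which needs three conditionally independent views.

However, a tally is not an arbitrary view, because it is itself a sum of conditionally independent votes. This raises two questions. Are three groups necessary? And does pooling really hide the individual workers?

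Let $D+1$ be the number of possible responses. With $k$ classes, $D=k-1$ if every worker labels every item, and $D=k$ if workers skip items at individual rates. When $D=1$, we show that three groups are necessary. When $D\ge2$, one group is enough for large non-degenerate crowds, and its tally reveals the individual columns of the confusion matrices. If the activity rates are distinct, it also reveals which columns belong to the same worker.

The cost of recovering individuals is governed by
$$r_D(m)=\min\Big\{r:\binom{r+D}{D}\ge m\Big\}.$$
Take any crowd with a sufficient margin and perturb it slightly at random. We prove that $m^{\Theta(r_D(m))}$ items are necessary and sufficient to locate its workers. This is $\exp(\Theta(m^{1/D}\log m))$ for fixed $k$, and is polynomial when $k$ is a small power of $m$. The prior and the averaged confusion matrix do not incur this cost. They can be estimated at the supervised rate for every sample size.

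The reason is a comparison of two exponents. Reweighting the items suppresses all classes but one by a factor $e^{-\Omega(m)}$, when the margin is constant. Recovering $m$ points of $\mathbb R^D$ from their moments amplifies errors by about $m^{O(m^{1/D})}$. For $D\ge2$ the suppression wins, and alternating the two operations is a contraction.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 presents the algorithm. Section 5 states the upper and lower bounds, whose proofs are in the Appendix. Section 6 treats binary tasks, and Section 7 concludes.

## 2 Related Work

Identifiability of latent class models usually rests on three views [2], as do the moment methods of [3, 17]. If all workers are identical, a tally is a mixture of multinomials, and it can be split at random into independent views. Identifiability in that case is well understood [14, 16]. For heterogeneous workers, random splitting does not produce independent views.

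Given the class, a tally has a Poisson multinomial distribution. Such distributions can be learned in total variation [6], but this does not locate their parameters. For two outcomes, parameter estimation can require exponentially many samples [8].

The closest results are algebraic. The generating function of a tally is a sum of $k$ products of $m$ linear forms, known as a Chow decomposition. Dimension counts for these sums [1, 15], together with general criteria [12], give uniqueness for generic forms in many formats. Almost-everywhere identifiability under complete labeling is therefore to be expected. Those results give no error bound or estimator, and they do not treat activity rates shared across classes. Kayal and Saha [10] reconstruct random sums of this kind from exact evaluations when the number of variables is at least of the order of the squared degree. Here that would mean $k\gtrsim m^2$. We allow fixed $k$, arbitrarily large $m$, and sampling noise.

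Several of our tools are known. The eigenvalue step is the multivariate Prony method [11]. Recovering many components from high-order moments after a random perturbation follows [4, 5], and [4] also shows that low dimension makes Gaussian mixtures generically hard to learn. Our lower bound adapts the integration by parts behind the van Trees inequality [9] and uses a standard smoothing estimate [13].

## 3 Problem Setting

There are $m$ workers, $n$ independent items and $k$ classes, with $2\le k\le m$. An item has class $l$ with probability $w_l$. Given the class, the workers act independently. Worker $i$ labels the item with probability $\pi_i$, and then draws her label from $\mu_{il}$, the $l$-th column of her confusion matrix. This is the model of [17]. We observe only the tally $N\in\mathbb N^k$ of each item, where $N_c$ counts the votes for class $c$.

We call $v_{il}=\pi_i\mu_{il}$ a *profile*. It lies in $\Delta=\{v\ge0:\|v\|_1\le1\}$. The averaged confusion matrix $C^\diamond$ has columns $\bar v_l=\frac1m\sum_iv_{il}$, and $W=\mathrm{diag}(w)$. The law of the tally is encoded by
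$$F(u)=\mathbb E\prod_{c=1}^k(1+u_c)^{N_c}=\sum_{l=1}^kw_lT_l(u),\qquad T_l(u)=\prod_{i=1}^m\big(1+\langle v_{il},u\rangle\big).\tag{1}$$

Reordering the profiles of a class leaves $F$ unchanged. We therefore compare models $\vartheta=(w,v)$ by
$$\mathrm{dist}(\vartheta,\tilde\vartheta)=\max_l\ \max\Big\{|w_l-\tilde w_l|,\ \min_{\sigma\in S_m}\max_i\|v_{il}-\tilde v_{\sigma(i)l}\|_1\Big\}.$$
Note that $\|v_{il}\|_1=\pi_i$ for every $l$. If the activity rates differ pairwise by more than twice the estimation error, then sorting each class's estimated profiles by their sums assembles them into whole confusion matrices.

For a polynomial $f$, we write $\|f\|_1$ for the sum of the absolute values of its coefficients. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

## 4 Our Algorithm

The algorithm takes a degree $r$, a tilt $\lambda\in(0,1/2]$ and a threshold $\gamma$, which are specified in Section 5. Let $R=2r+1$, and let $J_lf$ be the Taylor polynomial of $h\mapsto f(\lambda e_l+h)$ of degree $R$.

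The coefficient of $h^\alpha$ in $J_lF$ is the expectation of
$$(1+\lambda)^{N_l-\alpha_l}\prod_c\binom{N_c}{\alpha_c}.$$
We estimate each coefficient by a median of means and call the result $\widehat F_l$. This is the only use of the data.

### 4.1 Stage 1: Estimating Profiles

The factor $(1+\lambda)^{N_l}$ favors items of class $l$, so $J_lF$ is close to $J_l(w_lT_l)$. Define $Z_l=w_lT_l(\lambda e_l)$, the tilted profiles $x_i=v_{il}/(1+\lambda v_{ill})$, and their power sums $P_\alpha=\sum_ix_i^\alpha$. Then
$$\log\frac{w_lT_l(\lambda e_l+h)}{Z_l}=\sum_i\log(1+\langle x_i,h\rangle)=\sum_{\alpha\ne0}(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}P_\alpha h^\alpha.\tag{2}$$
This identity suggests the following procedure, whose input $G$ approximates $J_l(w_lT_l)$.

> **Procedure $\mathrm{Decode}_l(G)$**
>
> 1. Read estimates $\widehat P_\alpha$, $|\alpha|\le R$, from $\log(G/G(0))$ using (2). Set $\widehat P_0=m$.
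> 2. Form $\widehat H_0=(\widehat P_{\alpha+\beta})$ and $\widehat H_c=(\widehat P_{\alpha+\beta+e_c})$, indexed by $|\alpha|,|\beta|\le r$.
> 3. Scale the top $m$ eigenvectors of $\widehat H_0$ to obtain $Q$ with $Q^T\widehat H_0Q=I_m$. Set $B_c=Q^T\widehat H_cQ$.
> 4. Draw $g$ uniformly from $[-1,1]^k$ until the eigenvalues of $\sum_cg_cB_c$ are $\gamma$-separated. With $o_i$ its unit eigenvectors, set $\hat x_{ic}=o_i^TB_co_i$.
> 5. Return the Euclidean projections $\hat v_{il}$ of $\hat x_i/(1-\lambda\hat x_{il})$ onto $\Delta$, and $\hat w_l=G(0)/\prod_i(1+\lambda\hat v_{ill})$.

Stage 1 runs $\mathrm{Decode}_l(\widehat F_l)$ for every $l$.

### 4.2 Stage 2: Removing the Other Classes

Stage 1 is inconsistent, because the other classes still contribute to $\widehat F_l$. Stage 2 subtracts their estimated contributions. With $\widehat T_l$ built from the current profiles, it repeats the following update for all $l$ in parallel:
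$$(\hat w_l,\hat v_{1l},\dots,\hat v_{ml})\leftarrow\mathrm{Decode}_l\Big(\widehat F_l-\sum_{l'\ne l}\hat w_{l'}J_l\widehat T_{l'}\Big).\tag{3}$$
Stage 1 is the first round of (3), started from $\hat w=0$.

## 5 Convergence Analysis

Let $\mathcal C$ be the set of models satisfying the following three assumptions, whose parameters we treat as known.

First, $w_l\ge w_{\min}>0$ for all $l$.

Second, for all $l\ne l'$,
$$\bar v_{ll}-\max\{\bar v_{ll'},\bar v_{l'l}\}\ge\kappa>0,\qquad\frac1m\sum_i\|v_{il}-v_{il'}\|_1\le\theta.$$
The first inequality is the group-level gap of [17], imposed on rows as well as columns. It allows individual spammers and adversaries. The second always holds with $\theta=2$, so we take $\kappa\le\theta\le2$.

Third, the profiles of each class are *$(r,\Gamma)$-spread*, where $1\le r\le m$. This means that for every $i$ and $l$ there is a polynomial $f$ of degree at most $r$ with
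$$\|f\|_1\le\Gamma,\qquad f(v_{il})=1,\qquad f(v_{jl})=0\ \text{ for } j\ne i.$$

Define
$$K=r\log m+\log(\Gamma/w_{\min}),\qquad\lambda=\frac{C_1K}{m\kappa},\qquad\gamma=\frac1{2m^2r3^r\Gamma},$$
where $C_1$ is a large absolute constant. Our condition on the number of workers is
$$m\kappa^2/\theta\ge16C_1K.\tag{4}$$

**Theorem 1.** *Let $\vartheta\in\mathcal C$, assume (4), and put $B=\exp\big(CK+CK^2/(m\kappa^2)\big)$. If $n\ge B^2\log(2/\delta)$, then with probability at least $1-\delta$, the output of $\lceil\log_2n\rceil$ rounds of (3) satisfies*
$$\mathrm{dist}(\hat\vartheta,\vartheta)\le B\sqrt{\log(2/\delta)/n}.$$
*On this event, the expected number of arithmetic operations and symmetric eigendecompositions is $n\cdot\mathrm{poly}\big(m,\binom{r+k}k\big)$.*

When $m\kappa^2\ge K$, we have $B=e^{O(K)}$. Condition (4) also admits crowds with $m\kappa^2\ll1$, for which tilting the sample is expensive. The next theorem avoids that expense by using only untilted moments.

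**Theorem 2.** *Assume (4), and let $L=\lceil CK\theta/\kappa\rceil$. The moments of the tally of order at most $L$ determine a model within $\mathcal C$, up to the order of the profiles in each class. Moreover, there is an estimator such that, for every $\vartheta\in\mathcal C$, with probability at least $1-\delta$,*
$$\mathrm{dist}(\hat\vartheta,\vartheta)\le m^{CL}\sqrt{\log(2/\delta)/n}.$$

This estimator matches moments over $\mathcal C$, and we do not claim that it is computationally efficient.

For the quantities that [17] extracts from three tallies, the large prefactors disappear.

**Theorem 3.** *If $m\kappa^2\ge CK$, then for every $n$ and $\delta$ there is an estimator with the following property. For every $\vartheta\in\mathcal C$, with probability at least $1-\delta$, it recovers all entries of $W$ and $C^\diamond W$ to within $C\sqrt{\log(k/\delta)/n}$.*

Majority voting alone does not achieve this, since its bias does not vanish as $n$ grows.

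To see how restrictive the third assumption is, we consider *smoothed crowds*. In the complete model, $\pi_i\equiv1$ and $D=k-1$. In the sparse model, skipping is an additional response and $D=k$. Let $p_{il}\in\mathbb R^D$ list the probabilities of the responses other than label $k$. In the sparse model, its coordinate $1-\pi_i$ is shared by all classes.

A smoothed crowd draws the distinct coordinates of the $p_{il}$ independently and uniformly from intervals of length $\tau$. The intervals are arbitrary, provided that every response always has probability at least some $\rho>0$.

**Proposition 1.** *With probability at least $1-\delta$, a smoothed crowd is $(r,\Gamma)$-spread with $r=r_D(m)$ and $\Gamma=(m/\tau\delta)^{Cr}$.*

For this degree, $\binom{r+k}k\le4m^3$, so the algorithm takes $n\cdot\mathrm{poly}(m)$ operations. The same degree appears in the lower bound, which holds for every choice of the intervals.

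**Theorem 4.** *Consider a smoothed crowd with $r=r_D(m)$ and $\rho m\ge4r$. For every estimator based on $n$ tallies, with probability at least $1/4$ over the crowd and the data,*
$$\mathrm{dist}(\hat\vartheta,\vartheta)>\frac1{100}\min\Big\{\frac\tau{m^3},\ \frac1{m^2\sqrt n}\Big(\frac{\rho m}{4r}\Big)^{r/8}\Big\}.$$

We now combine these statements. Suppose that $D\ge2$, so that $r=r_D(m)\le\sqrt{2m}$. Suppose also that $\rho\ge m^{-1/4}$, that $\tau,w_{\min}\ge m^{-b}$ for a constant $b$, and that the second assumption holds throughout the intervals. Proposition 1 then gives $K=O_b(r\log m)$ with probability $0.99$.

Let $n^*$ be the least number of items at which some estimator attains error $\tau/(100m^3)$ with probability $0.9$. In the sparse model, this accuracy separates the activity rates with probability $1-O(1/m)$, so it yields whole confusion matrices.

**Corollary 1.** *For large $m$, with constants depending only on $b$,*
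$$m^{cr}\le n^*\le\begin{cases}m^{Cr}&\text{if } m\kappa^2\ge Cr\log m,\\[2pt] m^{C(\theta/\kappa)r\log m}&\text{if } m\kappa^2/\theta\ge Cr\log m.\end{cases}$$

The second case covers a few experts hidden among spammers. Fix $k$ with $D\ge3$, a constant $\rho$, and $\tau=m^{-2}$. Let $m^{0.4}$ workers have a constant gap, and let the others ignore the item, up to the perturbation. Then $\kappa\asymp\theta\asymp m^{-0.6}$, and the second case applies.

For this crowd, the smoothing bound (10) below shows that the class-conditional laws of the tally are within $O(m^{-0.1})$ of each other in total variation. No rule based on the tally can label items appreciably better than the prior does. Nevertheless, every worker's profiles can be recovered from $\exp(O(m^{1/D}\log^2m))$ items.

## 6 Binary Tasks

Some non-degeneracy assumption is unavoidable. The obstruction is collinearity, and it defeats two groups as well as one.

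**Proposition 2.** *Let $\pi_i\equiv1$ and $w_1,w_2>0$. Suppose that the columns $\mu_{i1},\mu_{i2}$, $i\in[m]$, have positive entries, lie on one line, and are distinct within each class. For any partition of the workers into two groups, there are models arbitrarily close to the given one that have the same joint law of the two tallies but a different prior.*

*Proof.* Parametrize the line by $t$. Given class $l\in\{1,2\}$, the generating function of the first tally is $U_l=\prod_i(X+t_{il}Y)$, where $X$ and $Y$ are fixed affine forms. The second tally has a generating function $V_l$ of the same type, in separate variables. For small $\epsilon$, put
$$w_1'=\frac{w_1}{1-\epsilon},\quad w_2'=w_2-\epsilon w_1',\quad U_1'=(1-\epsilon)U_1+\epsilon U_2,\quad V_2'=\frac{w_2V_2-\epsilon w_1'V_1}{w_2'}.$$
Then $w_1'+w_2'=w_1+w_2$, and
$$w_1'U_1'V_1+w_2'U_2V_2'=w_1U_1V_1+w_2U_2V_2.$$
The binary forms $U_1'$ and $V_2'$ are monic in $X$ and close to forms with simple real roots. They therefore factor in the same way, with nearby real parameters $t$. These parameters define valid columns. The other classes are left unchanged. ∎

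For $k=2$, collinearity is automatic. Thus the three groups of [17] are necessary for almost every completely labeled binary crowd, however large or accurate.

Skipping changes the answer. Whether a worker skips an item is independent of its class, yet individual activity rates move the profiles off a line. Corollary 1 then applies with $D=2$. For a smoothed binary crowd with a constant gap, $\exp(\Theta(\sqrt m\log m))$ anonymous tallies reveal every worker's activity rate, sensitivity and specificity.

## 7 Conclusions

Three tallies are needed for completely labeled binary tasks. With one more possible response, a single tally determines a large non-degenerate crowd worker by worker. Anonymity then has a statistical cost, whose exponent we have determined up to a constant factor when the margin is large.

Our results are theoretical, and the constants are not optimized. Three questions remain open: the sharp constant in the exponent, an efficient estimator attaining Theorem 2, and whether distinct activity rates can replace the spread assumption.

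## Appendix A. Proof of Theorem 1

For a power series $G$, define
$$\|G\|_{(L)}=\sum_{|\alpha|\le L}|G_\alpha|(4m)^{-|\alpha|},\qquad\|G\|=\|G\|_{(R)}.$$
These are submultiplicative norms on truncated series. For $x_1,\dots,x_m\in\Delta$,
$$\Big\|\prod_i(1+\langle x_i,h\rangle)-1\Big\|\le e^{1/4}-1<0.3.\tag{5}$$
The same bound holds pointwise for complex $h$ with $\|h\|_\infty\le1/(4m)$. The quantities $m$, $k$, $\Gamma$, $1/w_{\min}$, $(k+1)^R$ and $(4m)^R$ are all $e^{O(K)}$.

Condition (4) says that $\lambda\le\kappa/(16\theta)\le1/16$. For $a,b\in[0,1]$, we have $\log\frac{1+\lambda a}{1+\lambda b}\ge\lambda(a-b)-\lambda^2|a-b|$. Summing over the workers gives
$$T_{l'}(\lambda e_l)\le e^{-\lambda m\kappa/2}\,T_l(\lambda e_l)=e^{-C_1K/2}\,T_l(\lambda e_l)\qquad(l'\ne l).\tag{6}$$

We use two deterministic lemmas, proved below.

**Lemma 1.** *There is $A=e^{O(K)}$, independent of $\lambda\le1/2$, with the following property. If $\|G-J_l(w_lT_l)\|\le\epsilon Z_l$ and $\epsilon\le1/A$, then $\mathrm{Decode}_l(G)$ recovers $w_l$ and the profiles of class $l$, up to order, with error at most $A\epsilon$. Each draw of $g$ is accepted with probability at least $1/2$.*

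**Lemma 2.** *Let $\zeta=\max_l\|\widehat F_l-J_lF\|/Z_l$. If $A\zeta\le1/(2m)$, then after $t\ge1$ rounds,*
$$\mathrm{dist}(\hat\vartheta,\vartheta)\le2A\zeta+(2m)^{-t}.$$

It remains to bound $\zeta$. The series contributed by one item has norm at most $1.3(1+\lambda)^{N_l}$. Since $1+(2\lambda+\lambda^2)a\le(1+\lambda a)^2e^{\lambda^2}$ for $a\in[0,1]$, inequality (6) gives
$$\mathbb E(1+\lambda)^{2N_l}\le e^{m\lambda^2}T_l(\lambda e_l)^2\le e^{m\lambda^2}Z_l^2/w_{\min}^2.$$

A median of $O(\log(1/\delta'))$ block means estimates the mean of a variable of variance $\sigma^2$ to within $C\sigma\sqrt{\log(1/\delta')/n}$, with probability $1-\delta'$. A union bound over the at most $k(k+1)^R$ coefficients yields
$$\zeta\le e^{O(K)+m\lambda^2/2}\sqrt{\log(2/\delta)/n}$$
with probability at least $1-\delta$. Since $m\lambda^2=C_1^2K^2/(m\kappa^2)$, Lemma 2 gives the error bound. Each series has at most $(k+1)\binom{r+k}k^2$ coefficients, which gives the operation count. ∎

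### A.1 Proof of Lemma 1

By (5), the series $G/G(0)$ is within $3\epsilon$ of $\prod_i(1+\langle x_i,h\rangle)$. The logarithm is $2$-Lipschitz on the ball of radius $1/2$ about $1$. Hence (2) gives
$$|\widehat P_\alpha-P_\alpha|\le\eta:=6R(4m)^R\epsilon.$$

The tilted profiles are $(r,\Gamma')$-spread with $\Gamma'=3^r\Gamma$. Indeed, if $f$ is the interpolating polynomial for $v_{il}$, then
$$(1+\lambda v_{ill})^r(1-\lambda x_l)^r\,f\big(x/(1-\lambda x_l)\big)$$
is one for $x_i$, where $x_l$ denotes the $l$-th coordinate of the variable $x$.

This has two consequences. First, $\|x_i-x_j\|_\infty\ge1/(r\Gamma')$ for $i\ne j$, because these polynomials are $r\Gamma'$-Lipschitz on $[0,1]^k$. Second, the matrix $V=(x_i^\alpha)_{|\alpha|\le r,\,i\le m}$ has a left inverse whose rows have norm at most $\Gamma'$. Thus $\sigma_m(V)\ge1/(\Gamma'\sqrt m)$.

The exact moment matrices are $H_0=VV^T$ and $H_c=VX_cV^T$, where $X_c=\mathrm{diag}(x_{1c},\dots,x_{mc})$. Their estimates have operator-norm error at most $(k+1)^r\eta$. For $A$ large enough, Weyl's inequality gives $\|Q\|_{\rm op}^2\le2m\Gamma'^2$.

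Put $\eta'=2m\Gamma'^2(k+1)^r\eta=e^{O(K)}\epsilon$. The square matrix $Y=Q^TV$ satisfies $\|YY^T-I\|_{\rm op}\le\eta'$, so it is within $\eta'$ of an orthogonal matrix $O$. Therefore
$$\|B_c-OX_cO^T\|_{\rm op}\le C\eta'.$$

For each pair $i\ne j$, we have $\mathbb P(|\langle g,x_i-x_j\rangle|\le2\gamma)\le2\gamma r\Gamma'=m^{-2}$. Enlarge $A$ so that $Ck\eta'\le\gamma/4$. A draw is then accepted with probability at least $1/2$.

For any accepted draw, the Davis–Kahan theorem places the $o_i$ within $Ck\eta'/\gamma$ of the columns of $O$, up to sign and order. Thus $\|\hat x_i-x_i\|_1\le e^{O(K)}\epsilon$. Undoing the tilt and projecting increase this error by a factor polynomial in $k$. Finally, the relative error of $\hat w_l$ is $O(\epsilon+m\max_i\|\hat v_{il}-v_{il}\|_1)$. ∎

### A.2 Proof of Lemma 2

Let $d_t$ be the error after round $t$, and suppose that $d_t\le1/m$. Divide each factor of $T_{l'}(\lambda e_l+h)$ by its constant term. The result has norm at most $1+1/(4m)$, and replacing the profile by its estimate in the numerator changes it by at most $d_t$. Telescoping the product gives
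$$\|J_l(\hat w_{l'}\widehat T_{l'}-w_{l'}T_{l'})\|\le6m\,d_t\,T_{l'}(\lambda e_l).$$
By (5), this bound also holds at the start, where $\hat w=0$, if we set $d_0=1$.

By (6), the next input to $\mathrm{Decode}_l$ has error at most $(\zeta+qd_t)Z_l$, where $q=6km\,e^{-C_1K/2}/w_{\min}$. Fix $C_1$ so large that $Aq\le1/(2m)$. Lemma 1 then applies and gives
$$d_{t+1}\le A\zeta+\frac{d_t}{2m}\le\frac1m.$$
The lemma follows by induction. ∎

## Appendix B. Proof of Theorem 2

Take $\vartheta,\tilde\vartheta\in\mathcal C$. Put $d=\mathrm{dist}(\vartheta,\tilde\vartheta)$ and $\eta=\|F-\tilde F\|_{(L)}$, where the series are now expanded at the origin. We claim that
$$d\le m^{O(L)}\eta.\tag{7}$$

The claim gives identifiability. For estimation, minimize the $\|\cdot\|_{(L)}$ distance to the empirical version of $F$ over the compact set $\mathcal C$. There are at most $(k+1)^L$ weighted coefficients, and each is an average of variables in $[0,1]$. Hoeffding's inequality and (7) give the stated rate.

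To prove (7), we transfer information from the origin to the points $\lambda e_l$. Direct extrapolation of $F$ is too costly, so we first divide out the growth that the classes share.

**Reduction to the tilted points.** Let $\zeta=\max_l\|J_l(F-\tilde F)\|/Z_l$. Then
$$d\le4mA\zeta.\tag{8}$$
If $A\zeta>1/(2m)$, this holds because $d\le2$. Otherwise, run the algorithm on the inputs $J_l\tilde F$. By Lemma 2, its output converges to $\tilde\vartheta$, and the limit lies within $2A\zeta$ of $\vartheta$.

**An auxiliary function.** Fix $l$ and a complex $u$ with $\|u-\lambda e_l\|_\infty\le1/(4m)$. Regard all generating functions as functions of $z\in\mathbb C$, evaluated at $zu$, and let a prime denote $d/dz$. For $|z|\le4$ we have $\|zu\|_\infty\le8\lambda\le1/2$, so no factor in (1) vanishes. Define $E=F/T_1$, $\tilde E=\tilde F/\tilde T_1$, and
$$H=\frac{\tilde FF'-F\tilde F'}{T_1\tilde T_1}=E\tilde E\,\Big(\log\frac{T_1}{\tilde T_1}\Big)'+\tilde E(E-\tilde E)'-(E-\tilde E)\tilde E'.$$

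**High-order coefficients of $H$.** On $|z|\le4$, every class $j$ satisfies $|T_j/T_1|\le e^{16m\theta\lambda}$, and the same holds for $\tilde\vartheta$. Also $|\log(T_j/\tilde T_j)|\le md$. Hence
$$|E|,|\tilde E|\le e^{16m\theta\lambda},\qquad|E-\tilde E|\le Ckmd\,e^{16m\theta\lambda}.$$
The last bound follows from the logarithmic estimate when $md\le1$, and from the preceding bound otherwise.

Since $m\theta\lambda=C_1K\theta/\kappa$, Cauchy's estimate gives $|H|\le e^{O(K\theta/\kappa)}d$ on $|z|\le2$. The $j$-th Taylor coefficient of $H$ is therefore at most $2^{-j}e^{O(K\theta/\kappa)}d$ in modulus.

**Low-order coefficients of $H$.** With $S=F-\tilde F$, we have $H=(\tilde FS'-S\tilde F')/(T_1\tilde T_1)$. Truncating $S$ at degree $L$ does not change the coefficients of $H$ of order below $L$.

On $|z|\le1/(4m)$, the truncation is bounded by $\eta$, and $\tilde F$, $T_1$, $\tilde T_1$ are within $0.3$ of $1$. By Cauchy's estimate, the $j$-th coefficient of $H$ is at most $Cm(8m)^j\eta$ for $j<L$. Summing both ranges of coefficients, we obtain
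$$\sup_{|z|\le1}|H|\le\beta:=C(8m)^{L+1}\eta+2^{-L}e^{O(K\theta/\kappa)}d.$$

**Conclusion.** For $z\in[0,1]$, inequality (5) shows that every $T_j(zu)/T_j(z\lambda e_l)$ is within $0.3$ of $1$. The denominators are positive, so $|E|\ge w_{\min}/2$. Likewise $|\tilde E|\ge w_{\min}/2$.

Since $(\log(F/\tilde F))'=H/(E\tilde E)$ and $F(0)=\tilde F(0)$, integration over $[0,1]$ gives
$$|\log(F(u)/\tilde F(u))|\le4\beta/w_{\min}^2.$$
If the right side is at most $1$, then (5) and (6) give $|F(u)-\tilde F(u)|\le C\beta Z_l/w_{\min}^3$. This holds on the whole polydisc about $\lambda e_l$. Cauchy's estimate gives $\zeta\le e^{O(K)}\beta$, and (8) gives $d\le e^{O(K)}\beta$. If the right side exceeds $1$, the same bound on $d$ is trivial.

When the constant in $L$ is large enough, the second term of $\beta$ contributes at most $d/2$ to this bound. This proves (7). ∎

## Appendix C. Proof of Theorem 3

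Each target has the form $\mathbb E[g(N)\mathbb 1(y=l)]$, where $y$ is the true class and $g(N)$ is $1$ or $N_c/m$. Let $\hat y$ be the majority vote. By Hoeffding's inequality, the empirical means of $g(N)\mathbb 1(\hat y=l)$ concentrate at the required rate. The bias of such a mean is
$$b(\vartheta)=\sum_{j}w_j\,\mathbb E\big[g(N)\big(\mathbb 1(\hat y=l)-\mathbb 1(j=l)\big)\,\big|\,y=j\big].$$
Hoeffding's inequality also gives $|b(\vartheta)|\le ke^{-m\kappa^2/2}$.

Under the hypothesis, condition (4) holds and $B=e^{O(K)}$. If $n<m^2B^2\log(2/\delta)$, the bias is already below $\sqrt{\log(2/\delta)/n}$, and we return the empirical mean.

Otherwise we subtract $b(\hat\vartheta)$, where $\hat\vartheta$ comes from Theorem 1 and has error $d\le1/m$. Consider any point on the segment between $\vartheta$ and $\hat\vartheta$. The expected lead of the true class over any other class is at least $m\kappa-3\ge m\kappa/2$, even when one worker's response is fixed. The majority vote therefore errs with conditional probability at most $ke^{-m\kappa^2/8}$.

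The function $b$ is affine in each profile. Its partial derivative in a profile coordinate is a class weight times a difference of two such conditional expectations, and its partial derivative in a weight is a single conditional expectation. Hence
$$|b(\hat\vartheta)-b(\vartheta)|\le5mk\,e^{-m\kappa^2/8}d\le\sqrt{\log(2/\delta)/n}.$$
Rescaling $\delta$ completes the proof. ∎

## Appendix D. Proof of Proposition 1

Fix $i$ and $l$, and condition on the other workers. Write $p_{il}=p^0+\tau U$, where $U$ is uniform on $[0,1]^D$. Since $\binom{r+D}D\ge m$, some nonzero polynomial $g$ of degree at most $r$ vanishes at all the points $(p_{jl}-p^0)/\tau$, $j\ne i$. Normalize it so that $\mathbb Eg(U)^2=1$.

The Carbery–Wright inequality [18, Theorem 8] states that a polynomial of degree at most $r$ with unit second moment under a log-concave law satisfies $\mathbb P(|g|\le a)\le Cra^{1/r}$. Thus $|g(U)|\ge(\delta/Crmk)^r$, except with probability $\delta/(mk)$.

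The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has coefficient norm at most $11^j$. Expanding $g$ in products of these polynomials gives $\|g\|_1\le11^r(D+1)^{r/2}$.

Each coordinate of $(p-p^0)/\tau$ is an affine function of the profile, with coefficient norm at most $(k+1)/\tau$. Substituting these functions into $g$ and dividing by $g(U)$ gives the required interpolating polynomial. A union bound over $i$ and $l$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

We vary only the coordinates $t_i=v_{i11}$, which move probability from label $k$ to label $1$ within class $1$. Write $p_i=p_{i1}$, and let $s\ge1$ be the largest integer with $\binom{s-1+D}D\le m/2$. Then $s\le r$. Also $r\le2s+1$, because $\binom{2s+1+D}D\ge2\binom{s+D}D>m$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto
$$\Big\{\xi:\ \sum_i\xi_if(p_i)=0\ \text{ for all polynomials } f \text{ of degree less than } s\Big\}.$$
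Its trace is at least $m/2$. We first show that the data carry little information about these directions.

**Lemma 3.** *If $\xi$ is in the range of $\Pi$ and $\|\xi\|_2\le1$, then the Fisher information of one tally in direction $\xi$ is at most $I:=m^2(4r/\rho m)^{r/4}$.*

*Proof.* The tally is determined by the counts of the $D$ responses other than label $k$. Given class $1$, their generating function is
$$T=\prod_i(1+y_i),\qquad y_i=\sum_cp_{ic}(x_c-1).$$
Let $T_{-i}$ omit the $i$-th factor. We have $T_{-i}=T\sum_{j<s}(-y_i)^j+(-y_i)^sT_{-i}$. The first part cancels when summed against $\xi$, so
$$\partial_\xi T=(x_1-1)\sum_i\xi_iT_{-i}=(x_1-1)\sum_i\xi_i(-y_i)^sT_{-i}.\tag{9}$$

Next, let $T_{\mathcal B}$ be the product over a block $\mathcal B$ of workers. Each worker can be viewed as tossing a fair coin between responses $c$ and $k$ with probability $2\rho$. The number $J$ who do so is binomial, and $\mathbb E(J+1)^{-1}\le1/(2\rho(|\mathcal B|+1))$. Moreover, $\|(x-1)(\frac{1+x}2)^J\|_1$ is twice the largest binomial probability, so it is at most $2/\sqrt{J+1}$. Hence
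$$\|(x_c-1)T_{\mathcal B}\|_1\le\sqrt{\frac2{\rho(|\mathcal B|+1)}}.\tag{10}$$

Split the workers other than $i$ into $s+1$ blocks with $|\mathcal B|+1\ge m/(s+1)$. Expand $y_i^s$ in (9), using $\sum_cp_{ic}\le1$, and assign one difference factor to each block. Since $\|\cdot\|_1$ is submultiplicative,
$$\|\partial_\xi T\|_1\le\|\xi\|_1\Big(\frac{2(s+1)}{\rho m}\Big)^{(s+1)/2}\le\sqrt m\,\Big(\frac{4r}{\rho m}\Big)^{r/4}.$$

The law $P$ of a tally satisfies $\|\partial_\xi P\|_1\le\|\partial_\xi T\|_1$. It also satisfies $|\partial_\xi P|\le\|\xi\|_1P/\rho$ pointwise. Multiplying these bounds and using $1/\rho\le m$ gives $\sum(\partial_\xi P)^2/P\le I$. ∎

The projection depends on the unknown crowd, so we also need to control how it varies.

**Lemma 4.** *On almost every line parallel to the $t_b$-axis, each entry $\Pi_{ba}$ agrees, outside a finite set, with a smooth function of total variation at most $8s$.*

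*Proof.* The matrix $U=(p_i^\alpha)_{i\le m,\,|\alpha|<s}$ has full column rank almost surely, and then $\Pi=I_m-U(U^TU)^{-1}U^T$. Only row $b$ of $U$ depends on $t_b$, and it enters $U^TU$ through a rank-one term. Every minor of $U^TU$ therefore has degree at most $2s$ in $t_b$.

Consequently $\Pi_{ba}$ is a ratio of polynomials of degree at most $4s$. It is bounded by $1$ in modulus, so it has no real poles. Unless it is constant, it takes each value in $[-1,1]$ at most $4s$ times. ∎

Let $\epsilon$ be the bound in Theorem 4. By conditioning on its randomness, we may assume that the estimator is deterministic. Given data $\omega$, let $S_\omega$ be the union of the intervals of radius $\epsilon$ about the $m$ estimated values of the $t_i$. Define
$$\psi_\omega(x)=\mathrm{length}\big(S_\omega\cap(-\infty,x]\big)\in[0,2m\epsilon].$$

Let $P^n(\omega)$ be the likelihood. For a fixed worker $a$, almost everywhere,
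$$\sum_b\partial_{t_b}\big[\psi_\omega(t_a)\,\Pi_{ba}P^n\big]=\mathbb 1(t_a\in S_\omega)\,\Pi_{aa}P^n+\psi_\omega(t_a)\Big[P^n\sum_b\partial_{t_b}\Pi_{ba}+\partial_{\Pi e_a}P^n\Big].$$
Sum over $\omega$ and average over the crowd. We use three bounds:

- Each term on the left integrates to boundary values, of total size at most $2m\epsilon\cdot2/\tau$.
- Lemma 4 gives $\mathbb E|\partial_{t_b}\Pi_{ba}|\le8s/\tau$.
- Lemma 3 and the Cauchy–Schwarz inequality give $\sum_\omega|\partial_{\Pi e_a}P^n|\le\sqrt{nI}$.

It follows that
$$\mathbb E\big[\Pi_{aa}\mathbb 1(t_a\in S_\omega)\big]\le2m\epsilon\Big(\frac{m(2+8s)}\tau+\sqrt{nI}\Big)\le0.22.$$

Since $0\le\Pi_{aa}\le1$ and $\sum_a(1-\Pi_{aa})\le m/2$, the expected fraction of workers with $t_a\in S_\omega$ is at most $0.72$. If $\mathrm{dist}(\hat\vartheta,\vartheta)\le\epsilon$, this fraction equals one. That event therefore has probability at most $0.72$. ∎
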